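# Admissibility of least squares for linear projections in high-dimensional regression: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a normal linear model with a fixed design, the pseudo-inverse least squares estimator of an identifiable projection $a^T\beta$ is minimax and admissible. We extend this theorem to random designs, for any number $p$ of covariates and for vectors $a$ that may depend on the design $X$. The estimator is always minimax. Under a density condition and a moment condition, both automatic for fixed designs, it is admissible if and only if $a\in X^TXV$ almost surely for a nonrandom subspace $V$ of dimension at most two. When this fails, a slightly stronger density condition yields one estimator that dominates least squares over a whole compact family of design distributions and error variances. The case $p>n$ rests on a rigidity property of homogeneous measures. As an application, a linear combination of z-scores from a continuous design is admissible exactly when it involves at most two of them.

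**MSC 2020 subject classifications:** Primary 62C15, 62J05; secondary 62J07, 28A75.
**Keywords and phrases:** Admissibility, ancillarity paradox, high-dimensional regression, linear projections.

## 1. Introduction

The question studied here comes from a brain imaging analysis. Azriel and Schwartzman (2020) regressed a behavioral score on some 80000 cortical thickness measurements taken on 139 adults. The signal did not appear sparse, so they estimated linear projections $\theta=a^T\beta$ of the coefficient vector, using the *natural estimator* $\hat\theta=a^T(X^TX)^-X^TY$. Their Theorem 1 states that $\hat\theta$ is minimax and admissible, which suggests that a single projection cannot benefit from shrinkage.

That theorem conditions on $X$, and in the conditional setting it belongs to a classical theory (James and Stein, 1961; Cohen, 1965). However, the subjects of such a study are sampled. Moreover, when $p>n$ the vector $a$ must be chosen after seeing $X$, since it has to lie in the row space. We ask which projections keep their optimality when the risk is averaged over the design.

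It is known that averaging can matter. Baranchik (1973) dominated least squares for prediction with normal covariates. The work closest to ours is Brown (1990), whose ancillarity paradox shows that the usual estimator of a randomly weighted combination of normal means can be inadmissible, and so can the least squares intercept. Spiess (2017) obtained such a result for a treatment effect. In these theorems the whole parameter vector is identified by the observed design. Zhang and Zhou (2026) study equivariance under random design and list $p>n$ among the open directions. Azriel (2019) compares conditional and unconditional inference when $p>n$, but for the error variance. We know of no earlier characterization of admissibility when the row space of $X$ is itself random.

We give such a characterization. The natural estimator is admissible precisely when its weights are generated by a fixed plane in the parameter space. The theorem of Azriel and Schwartzman is the case of a degenerate design distribution, where a line suffices. For continuous designs, the projections used in their data analysis fail the criterion.

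Section 2 describes the setting, and Section 3 states the main results. Section 4 applies them to specific projections, and Section 5 contains final remarks. Appendix A shows that neither of our two conditions can be deleted. The proofs are in Appendix B.

## 2. The setting

### 2.1. Model

We observe $(X,a,Y)$, where
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta\in\mathbb R^p. \tag{1}$$
The pair $(X,a)$ is independent of $\varepsilon$ and has a distribution $Q$ that does not involve $\beta$. The vector $a$ lies in the row space of $X$, so that $\theta=a^T\beta$ is identifiable given $X$. An estimator $\tilde\theta$ is any measurable function of the data, and its risk is $R(\tilde\theta,\beta)=E(\tilde\theta-\theta)^2$. Except in Section 3.2, $Q$ and $\sigma$ are known.

### 2.2. The natural estimator

Put $b=X(X^TX)^-a$, where the minus sign denotes the Moore–Penrose inverse. Then $a=X^Tb$ and
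$$\hat\theta=b^TY,\qquad \hat\theta-\theta=b^T\varepsilon,\qquad R(\hat\theta,\beta)=\sigma^2E|b|^2 .$$
We assume throughout that this risk is finite.

We call $\theta$ **planar** if there is a nonrandom subspace $V\subseteq\mathbb R^p$ such that
$$\dim V\le2\quad\text{and}\quad b\in XV\ \text{ almost surely}. \tag{2}$$
The second requirement is equivalent to $a\in X^TXV$.

### 2.3. Conditions on the design

Let $G$ be a $k\times n$ matrix of independent standard normals, independent of the data.

**(D$_k$)** The rows of $X$ lie in a nonrandom subspace $S$, and $GX$ has a Lebesgue density on $S^k$.

Conditioning on $X$ shows that (D$_k$) holds for every $k$ when the row space is nonrandom. This covers all fixed designs and all designs of full column rank, discrete or not. Conditioning on $G$ shows that it holds for every $p$ when $X$ has a density and $n\ge k$. If $n\ge k+2$, it also survives centering and standardizing the columns of such a matrix.

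For a subspace $V$, let $s_V$ be the least positive singular value of $X$ restricted to $V$, with $s_V=\infty$ if $XV=\{0\}$.

**(M)** $E(|b|^2/s_V^2)<\infty$ for every $V$ of dimension at most two.

This is automatic for fixed $X$. It also holds if $n\ge6$, $E|b|^4<\infty$, and the density of $X$ is bounded by a multiple of a normal density. Indeed, for standard normal $X$ the variable $s_V^{-2}$ is bounded by a sum of at most two inverse chi-squares with at least $n-1$ degrees of freedom, so the Cauchy–Schwarz inequality applies.

## 3. Properties of the natural estimator

### 3.1. Minimaxity and admissibility

**Theorem 1.** *Assume Model (1), with arbitrary $n$ and $p$.*

(I) (Minimaxity) *For every $Q$, the natural estimator is minimax.*

(II) (Admissibility) *For every $Q$, the natural estimator is admissible if $b=Xv$, where $v=v(X,a)$ takes values in a nonrandom subspace of dimension at most two and $E|v|^2<\infty$.*

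(III) (Inadmissibility) *If (D$_3$) holds and $\theta$ is not planar, then there are an estimator $\tilde\theta$ and a constant $c_0>0$ such that*
$$R(\tilde\theta,\beta)\le R(\hat\theta,\beta)-\frac{c_0}{1+|\beta|^2}\qquad\text{for all }\beta\in\mathbb R^p. \tag{3}$$

*Consequently, under (D$_3$) and (M), the natural estimator is admissible if and only if $\theta$ is planar.*

When $(X,a)$ is fixed, Part (II) applies with the constant vector $v=(X^TX)^-a$. Thus Parts (I) and (II) contain Theorem 1 and Corollary 1 of Azriel and Schwartzman (2020). These two parts are proved by standard methods, and the main contribution is Part (III).

If $X$ has full column rank, then $b=Xv$ forces $v=(X^TX)^{-1}a$. Part (III) is then essentially the phenomenon found by Brown (1990), and we claim no novelty for that case. If $p>n$, then $v$ is determined only modulo the random null space of $X$, and substituting the pseudo-inverse gives the wrong criterion. For example, take the mean of a single z-score under a continuous design. The vector $(X^TX)^-a$ lies in no fixed plane, yet the natural estimator is admissible by Corollary 1 below.

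### 3.2. Unknown design distribution and variance

The estimator in (3) depends on $Q$ and $\sigma$. The next result shows that neither has to be known exactly.

**Theorem 2.** *Suppose that $Q$ satisfies (D$_5$) with $\dim S\ge5$, and that $\theta$ is not planar under $Q$. Let $\mathcal A$ be a compact metric space. Let $Q_\alpha$, $\alpha\in\mathcal A$, be distributions with $E_\alpha|b|^2<\infty$ whose densities $\ell_\alpha(X,a)$ with respect to $Q$ are positive and continuous in $\alpha$. Let $0<\sigma_0\le\sigma_1<\infty$. Then a single estimator $\tilde\theta$ and a single $c_0>0$ satisfy (3) under every $Q_\alpha$ and every $\sigma\in[\sigma_0,\sigma_1]$.*

For example, let $\min(n,p)\ge5$ and let $a$ be a given function of $X$. The rows of $X$ may then be independent normal vectors whose mean and nonsingular covariance are known only to lie in a compact set, however large.

### 3.3. The geometric ingredient

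A separation argument shows that (3) can fail only if there is an improper prior that scales like area and whose image under $GX$ is flat in the direction $Gb$. Lebesgue measure on a plane $V$ satisfying (2) is such a prior. We need to show that whenever such a prior exists, so does such a plane.

For a probability measure $\nu$ on the unit sphere of $\mathbb R^d$, define $\Pi$ by
$$\int f\,d\Pi=\int\!\!\int_0^\infty f(tu)\,t\,dt\,d\nu(u). \tag{4}$$
For a $k\times d$ matrix $W$, let $m_W$ be the image of $\Pi$ under $\beta\mapsto W\beta$. A unit vector $c$ is a *weak axis* of a measure $m$ if, for some $C<\infty$,
$$m(A+tc)\le C\,m(A)\qquad\text{for all Borel sets }A\text{ and all }t\in\mathbb R .$$
It is an *axis* if this holds with $C=1$, that is, if $m$ is invariant under translation along $c$.

**Proposition 1.** *Let $k\in\{3,5\}$ and $d\ge k$. For every $\nu$ there is a subspace $V\subseteq\mathbb R^d$ of dimension at most two such that the following holds for Lebesgue almost every $W\in\mathbb R^{k\times d}$.*

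(I) *If $k=3$, every axis of $m_W$ belongs to $WV$.*

(II) *If $k=5$, every weak axis of $m_W$ belongs to $WV$.*

No regularity is assumed for $\nu$, or for the way the axis depends on $W$. This is what allows $a$ to be an arbitrary measurable function of the design.

## 4. High-dimensional regression

### 4.1. Three types of projections

Let $D$ be the diagonal matrix of column norms of $X$. The z-scores are $\tilde Z=D^{-1}X^TY/\sigma$, with conditional mean $\tilde\mu$. Let $\gamma_1,\dots,\gamma_r$ be unit eigenvectors of $X^TX$ for its ordered positive eigenvalues, and let $\Gamma=(\gamma_1,\dots,\gamma_r)$. Azriel and Schwartzman (2020) estimate combinations of $\tilde\mu$, the identifiable part of a fixed combination of $\beta$, and the coordinates of $\beta$ along the eigenvectors.

**Corollary 1.** *Suppose that $X$ has a density on $\mathbb R^{n\times p}$, that $\min(n,p)\ge3$, and that the natural estimator has finite risk.*

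(I) *Let $\tilde a$ be fixed and assume $E D_{jj}^{-2}<\infty$ for all $j$. Then $\tilde a^T\tilde Z$ is admissible for $\tilde a^T\tilde\mu$ if and only if $\tilde a$ has at most two nonzero entries.*

(II) *If $a=\Gamma\Gamma^Ta_0$ for a fixed $a_0\ne0$, the natural estimator is inadmissible.*

(III) *If $a=\gamma_j$ for a fixed $j$, the natural estimator is inadmissible.*

In particular, the average z-score is an inadmissible estimator of its conditional mean.

### 4.2. The size of the improvement

For isotropic normal designs, an improved estimator in Corollary 1(II) can be written down. We combine the averaging device of Brown (1990), in the form of Spiess (2017, Lemma 1), with a shrinkage rule of the type in Berger (1976).

**Proposition 2.** *Let $X$ have independent standard normal entries, with $n\ge4$ and $p\ge n+2$, and let $a=\Gamma\Gamma^Ta_0$ with $a_0\neq0$. Let $P$ be the orthogonal projection onto $(Xa_0)^\perp$, put $A=PXX^TP$, and define*
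$$\tilde\theta=\hat\theta-(n-3)\sigma^2\,\frac{b^TAY}{Y^TAY}.$$
*Then, for every $\beta$,*
$$\frac{R(\tilde\theta,\beta)}{R(\hat\theta,\beta)}=1-\frac{(n-3)^2(p-n-1)}{p-2}\,E\frac{\sigma^2}{Y^TAY}<1 .$$
*If $\beta$ is a multiple of $a_0$, the ratio equals $1-\dfrac{(n-3)(p-n-1)}{(p-2)(p-3)}$.*

The last ratio tends to $3/4$ when $p=2n\to\infty$, so the gain need not vanish in large samples. When $p$ is much larger than $n$, the relative gain of this particular rule is only about $n/p$.

## 5. Final remarks

Shrinkage is sometimes thought to be useless whenever the estimand is a scalar. Under random design, the relevant dimension is the least $\dim V$ for which $b\in XV$ almost surely. The familiar threshold between two and three applies to that dimension, whatever the values of $n$ and $p$.

The improvement is an average over designs, and by the fixed-design theorem it cannot hold conditionally for all $\beta$. The general dominating estimator comes from the Hahn–Banach theorem and is not explicit. We have not characterized admissibility for designs that violate (D$_3$), such as discrete designs with a random row space, or for planar targets without a moment condition.

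## Appendix A: The role of the two conditions

**Condition (D$_3$).** Let $n=p=3$, and let $(X,a)$ be uniform on the three pairs $(I,e_1)$, $(I,e_2)$ and $(e_3e_3^T,e_3)$. The first two force $V=\operatorname{span}(e_1,e_2)$ in (2), and this fails for the third. So $\theta$ is not planar.

Write the excess risk of a competitor as $\Delta_{12}(\beta)+\Delta_3(\beta_3)$, the contributions of the first two pairs and of the third. Suppose it is nonpositive. For fixed $\beta_3$, the variable $Y_3$ is merely a randomization in the first two cases, so Theorem 1(I) gives $\sup_{\beta_1,\beta_2}\Delta_{12}\ge0$. Hence $\Delta_3\le0$. Theorem 1(II) now gives $\Delta_3\equiv0$, and a second application gives $\Delta_{12}\equiv0$. Thus $\hat\theta$ is admissible.

**Condition (M).** Heavy-tailed examples of the following kind go back to Perng (1970). Let $n=p=\sigma=a=1$, and let $b=1/X$ have density $\frac52b^{-7/2}$ on $(1,\infty)$. The target is planar and $Eb^2<\infty$. Put
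$$h(y)=ye^{-y^2/2},\qquad h_1(t)=Eh(t+\varepsilon)=2^{-3/2}te^{-t^2/4},\qquad h_2(t)=Eh^2(t+\varepsilon).$$
For $B=|\beta|>0$, the excess risk of $b\{Y-\tau h(Y)\}$ is
$$\tfrac52B^{-1/2}\int_0^Bt^{-1/2}\{-2\tau h_1'(t)+\tau^2h_2(t)\}\,dt .$$
Integration by parts gives $\int_0^Bt^{-1/2}h_1'\ge\frac12\int_0^Bt^{-3/2}h_1\ge c\min(1,\sqrt B)$, whereas $\int_0^Bt^{-1/2}h_2\le C\min(1,\sqrt B)$. For small $\tau>0$ the excess risk is therefore negative for $\beta\neq0$, and by continuity nonpositive at $0$. Thus $\hat\theta$ is inadmissible.

## Appendix B: Proofs

The letter $C$ denotes constants that may change from line to line, and $B(y,\rho)$ is the closed ball with center $y$ and radius $\rho$.

### B.1. Proof of Theorem 1, Parts (I) and (II)

**Part (I).** Let $s_j>0$ and $u_j$ be the singular values and left singular vectors of $X$. Under the prior $N(0,tI)$ the Bayes risk is
$$\sigma^2E\sum_j(u_j^Tb)^2\frac{ts_j^2}{ts_j^2+\sigma^2}.$$
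As $t\to\infty$, this increases to $\sigma^2E|b|^2$, the constant risk of $\hat\theta$.

**Part (II).** We use the method of Blyth (1951) with squared cutoffs, as in Brown and Hwang (1982). Let $v$ take values in $V$, where we may assume $\dim V\in\{1,2\}$. Suppose that $\hat\theta+g$ is at least as good as $\hat\theta$. With $r(\beta)=E_\beta g^2$, this means
$$r(\beta)\le-2E_\beta(g\,b^T\varepsilon). \tag{5}$$
In particular $r\le4\sigma^2E|b|^2$.

Let $\varphi_\beta(y)$ be the density of $N(X\beta,\sigma^2I)$. Since $b=Xv$,
$$b^T(y-X\beta)\varphi_\beta(y)=\sigma^2v^T\nabla_\beta\varphi_\beta(y).$$
Let $f$ be Lipschitz with compact support in $V$. Multiply (5) by $f^2$, integrate over $\beta\in V$, and integrate by parts for fixed $(X,a,y)$. Fubini's theorem applies because $r$ is bounded and $b$ and $v$ are square integrable. We obtain
$$\int_Vf^2r\le4\sigma^2\int_Vf\,E_\beta(g\,v^T\nabla f)\le4\sigma^2\Big(\int_Vf^2r\Big)^{1/2}\Big(E|v|^2\int_V|\nabla f|^2\Big)^{1/2}.$$
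Take $f(\beta)=\min\{1,(1-\log|\beta|/\log L)_+\}$. As $L\to\infty$, $\int_V|\nabla f|^2\to0$, so $r=0$ almost everywhere on the unit ball of $V$. The distributions of the data are mutually absolutely continuous, and hence $g=0$ almost surely under every $\beta$.

Finally, under (2) the shortest $v\in V$ with $Xv=b$ satisfies $|v|\le|b|/s_V$. So under (M), Part (II) applies to every planar target. □

### B.2. Proof of Theorem 1, Part (III), and of Theorem 2

We prove both statements together, using Proposition 1. For Theorem 2 take $k=5$. For Theorem 1 take $k=3$, a one-point set $\mathcal A$, $\ell_\alpha=1$ and $\sigma_0=\sigma_1=\sigma$. Reducing domination to a differential inequality follows the approach of Brown (1979).

Only the projection of $\beta$ on $S$ matters, so we identify the parameter space with $S=\mathbb R^d$. Then $d\ge k$: this is assumed in Theorem 2, and in Theorem 1 the target would be planar if $d\le2$.

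**Step 1: a class of corrections.** Put $\omega=(X,a,G)$ and $W=GX$. Let $q$ be the density of $W$ under $Q$, and let $\Omega_N$ be the event that
$$q(W),\quad \|W\|,\quad \|(WW^T)^{-1}\|,\quad \|G\|,\quad |b|,\quad \max_\alpha\ell_\alpha$$
are all at most $N$. These events increase to an event of probability one. Since $k\ge3$,
$$\sup_{|u|=1}E\big(1_{\Omega_N}|Wu|^{-5/2}\big)\le N\sup_{|u|=1}\int_{\|W\|\le N}|Wu|^{-5/2}\,dW<\infty. \tag{6}$$

Let $\mathcal H$ be the linear span of the functions $f(\omega)h(y)$, where $f$ is bounded, measurable and zero outside some $\Omega_N$, and $h$ is smooth on $\mathbb R^k\setminus\{0\}$ and positively homogeneous of degree $-1$. For $H\in\mathcal H$ and $\beta\neq0$, put
$$LH(\alpha,\beta)=E\big\{\ell_\alpha\,(Gb)^T\nabla_yH(\omega,W\beta)\big\}.$$
This function is homogeneous of degree $-2$ in $\beta$. It is continuous on $\mathcal A\times\mathbb S^{d-1}$, because (6) gives uniform integrability.

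**Step 2: some $LH$ is strictly negative.** Suppose not. Then the subspace $L\mathcal H$ of $C(\mathcal A\times\mathbb S^{d-1})$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\lambda$ with $\int LH\,d\lambda=0$ for all $H\in\mathcal H$. Let $\nu$ be its marginal on the sphere, define $\Pi$ by (4), and define a measure $m_\omega^*$ on $\mathbb R^k$ by
$$\int\phi\,dm_\omega^*=\int\ell_\alpha\int_0^\infty\phi(tWu)\,t\,dt\,d\lambda(\alpha,u).$$
Then
$$(\min_\alpha\ell_\alpha)\,m_W\le m_\omega^*\le(\max_\alpha\ell_\alpha)\,m_W, \tag{7}$$
and by (6) both measures are almost surely locally finite.

For $\phi\in C_c^\infty(\mathbb R^k)$, the function $h(y)=\int_0^\infty\phi(ty)\,dt$ is smooth away from zero and homogeneous of degree $-1$. Its gradient is $\int_0^\infty t\nabla\phi(ty)\,dt$. Taking $H=fh$ gives
$$E\Big\{f(\omega)\int(Gb)^T\nabla\phi\,dm_\omega^*\Big\}=0 .$$
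Since $f$ is arbitrary, the inner integral vanishes almost surely. A countable dense family of test functions shows that, almost surely, it vanishes for all $\phi$ at once. Thus $m_\omega^*$ is invariant under translation along $Gb$.

By (7), when $Gb\neq0$ its direction is a weak axis of $m_W$, and it is an axis when $\ell_\alpha=1$. As $W$ has a density, Proposition 1 provides a nonrandom $V$ with $\dim V\le2$ and $Gb\in GXV$ almost surely. The space $XV+\mathbb Rb$ has dimension at most three and is independent of $G$, so $G$ is almost surely injective on it. Hence $b\in XV$, which contradicts the assumption that $\theta$ is not planar.

After rescaling we therefore have $H\in\mathcal H$ and $N$ such that, for all $\alpha$,
$$LH(\alpha,\beta)\le-|\beta|^{-2},\qquad H^2+|(Gb)^T\nabla_y H|\le C\,1_{\Omega_N}|y|^{-2}. \tag{8}$$

**Step 3: the estimator.** Let $\eta\sim N(0,I_d)$ be independent of everything else. For constants $K,\tau>0$ put
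$$U=GY+KW\eta,\qquad\tilde\theta=\hat\theta+\tau E\{H(\omega,U)\mid X,a,Y\}.$$
The conditional expectation averages over $G$ and $\eta$ only, so $\tilde\theta$ does not involve $\alpha$, $\sigma$ or $\beta$.

Given $\omega$, the vector $U$ is $N(W\beta,K^2WW^T+\sigma^2GG^T)$, and its covariance with $b^T\varepsilon$ is $\sigma^2Gb$. Since $k\ge3$, the function $H(\omega,\cdot)$ is weakly differentiable. Jensen's inequality and Gaussian integration by parts give
$$R(\tilde\theta,\beta)-R(\hat\theta,\beta)\le2\tau\sigma^2E_\alpha\{(Gb)^T\nabla_y H(\omega,U)\}+\tau^2E_\alpha H^2(\omega,U). \tag{9}$$

Let $\varphi$, $\varphi_1$ and $\varphi_2$ be the densities, given $\omega$, of $U$, $W(\beta+K\eta)$ and $W(\beta+2K\eta)$. One affine change of variables turns them into the densities of $N(0,I+\Delta)$, $N(0,I)$ and $N(0,4I)$, where $\|\Delta\|\le\sigma_1^2N^3/K^2$ on $\Omega_N$. Hence for large $K$, uniformly over $\Omega_N$, $\beta$ and $\sigma\le\sigma_1$,
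$$|\varphi-\varphi_1|\le\epsilon_K\varphi_2,\qquad\varphi\le C\varphi_2,\qquad\text{where }\epsilon_K\to0 .$$
Write $J_K=E|\beta+K\eta|^{-2}$. By (6) and (8), the right side of (9) is at most
$$2\tau\sigma^2(-J_K+C\epsilon_KJ_{2K})+C\tau^2J_{2K},$$
with $C$ free of $K$, $\alpha$, $\sigma$ and $\beta$. Since $d\ge3$, both $J_K$ and $J_{2K}$ lie between two positive multiples of $(K^2+|\beta|^2)^{-1}$, with constants depending only on $d$. Choosing first $K$ large and then $\tau$ small makes the last display at most $-\tau\sigma_0^2J_K/2$. This proves (3). □

### B.3. Proof of Proposition 1

Call a measure *diffuse* if it vanishes on every two-dimensional linear subspace. We first describe a single measure that has a weak axis.

**Lemma 1.** *Let $m\ne0$ be a locally finite measure on $\mathbb R^k$, $k\ge3$, with $m(tA)=t^2m(A)$ for $t>0$ and with weak axis $c$. Write $\bar y$ for the projection of $y$ on $c^\perp$. Let $\kappa$ be the image under $y\mapsto\bar y/|\bar y|$ of the restriction of $m$ to $B(0,1)\setminus\mathbb Rc$. Call a unit vector $f$ regular if $\bar f\ne0$ and $\kappa\{e:\operatorname{dist}(e,\mathbb R\bar f)\le\rho\}=O(\rho)$.*

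(I) *If $m(P)>0$ for a linear subspace $P$ of dimension at most two, then $c\in P$.*

(II) *Almost every unit vector is regular. If $m$ is diffuse, $f$ is regular and $y\notin\mathbb Rc$, then*
$$\lim_{\delta\to0}\limsup_{\rho\to0}\rho^{-2}\,m\{y+sf+w:|s|\le\delta,\ |w|\le\rho\}=0. \tag{10}$$
*In particular, for diffuse $m$ we have $m(B(y,\rho))=o(\rho^2)$ whenever $y\notin\mathbb Rc$, and the weak axis is unique up to sign.*

(III) *If $k=3$, $m$ is diffuse and $c$ is an axis, then the matrix $M=\int(I-yy^T)e^{-|y|^2/2}\,dm(y)$ has null space $\mathbb Rc$.*

*Proof.* Let $m^*$ be the least measure that dominates all translates of $m$ along $c$. Then $m\le m^*\le Cm$, and $m^*$ is homogeneous of degree two and invariant along $c$. It is therefore the product of Lebesgue measure on $\mathbb Rc$ and a measure $m'$ on $c^\perp$ that is homogeneous of degree one. In polar coordinates, $m'$ is a mixture of length measures on rays. Thus
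$$m^*=\int\mathcal L_e\,d\kappa^*(e), \tag{11}$$
where $\mathcal L_e$ is area on the half-plane $\{sc+te:s\in\mathbb R,\ t>0\}$, and $\kappa^*$ lies between two positive multiples of $\kappa$. Part (I) follows.

The first claim of (II) is the differentiation theorem for the finite measure $\kappa$ on a sphere of dimension at least one. For (10), let $T$ be the set appearing there, let $\bar T$ be its projection on $c^\perp$, and take $\rho\le\delta$ with $\delta$ small. Every line parallel to $c$ meets $T$ in length at most $2\rho/|\bar f|$, so $m(T)\le C\rho\,m'(\bar T)$. There are two cases.

- If $\bar y\notin\mathbb R\bar f$, only rays with direction within $C\delta$ of $\bar y/|\bar y|$ meet $\bar T$, each in length at most $C\rho$. The $\kappa^*$-measure of these directions tends to zero with $\delta$, because $\kappa^*$ has no atoms when $m$ is diffuse.
- If $\bar y\in\mathbb R\bar f$, only rays with direction within $C\rho$ of $\mathbb R\bar f$ meet $\bar T$, each in length at most $4\delta$. Regularity gives $m'(\bar T)\le C\delta\rho$.

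Both cases yield (10). Uniqueness follows because $\inf_\rho\rho^{-2}m(B(c',\rho))>0$ for every weak axis $c'$.

For (III) we have $m=m^*$, and (11) gives $M=\pi\int(I-cc^T-ee^T)\,d\kappa^*(e)$. The integrand is the orthogonal projection onto $\{c,e\}^\perp$. Since $\kappa^*$ is nonzero and has no atoms, the null space is $\mathbb Rc$. □

We now prove the proposition.

**Step 1: reductions.** Put $F(W)=\int|Wu|^{-2}d\nu(u)$, so that $m_W(B(0,\rho))=\rho^2F(W)/2$. The function $F$ is locally integrable because $k\ge3$. Hence $m_W$ is locally finite for almost every $W$.

If $\Pi(V)>0$ for a two-dimensional subspace $V$, then $m_W(WV)>0$, and Lemma 1(I) completes the proof. So assume that $\Pi$ is diffuse. Then $\nu^{\otimes3}$-almost every triple is linearly independent. By Fubini's theorem the same is true of its image under almost every $W$. This says that $m_W$ is diffuse for almost every $W$.

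Let $\mathcal X$ be the set of $W$ for which $m_W$ is locally finite, is diffuse, and has an axis (if $k=3$) or a weak axis (if $k=5$). The corresponding pairs $(W,c)$ form a Borel set with at most two points above each $W$. By the Lusin–Novikov theorem, $\mathcal X$ is Borel and there is a Borel choice $c(W)$. We may assume that $\mathcal X$ has positive measure, since otherwise $V=\{0\}$ works.

For $W\in\mathcal X$ and $i\ge1$, put
$$\rho_i=2^{-i},\qquad A_i=\{\beta:|W\beta-c(W)|\le\rho_i\}.$$
The ratio $\Pi(A_i)/\rho_i^2$ is bounded away from zero and infinity as $i$ varies. Let $\mu_{W,i}$ be $\Pi$ conditioned on $A_i$. In Steps 2 and 3 we show that for almost every $W\in\mathcal X$ there is a point $v=v(W)$ with
$$Wv=c(W),\qquad\inf_{\delta>0}\ \limsup_{i\to\infty}\ \mu_{W,i}(B(v,\delta))>0. \tag{12}$$
The first property follows from the second.

**Step 2: proof of (12) for $k=5$.** We count pairs of points, in the spirit of Kaufman (1968). Let $\delta_i=\rho_i^{1/10}$, and let $I_i(W)$ be the $\Pi\otimes\Pi$-measure of the pairs $(\beta,\beta')$ with
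$$|\beta|\le|\beta'|,\qquad\operatorname{dist}(\beta,\mathbb R\beta')\ge\delta_i,\qquad|W\beta'|\le2,\qquad|W(\beta-\beta')|\le2\rho_i .$$
Fix a pair satisfying the first two conditions, and orthonormalize $(\beta',\beta)$ to get $(f_1,f_2)$. The last two conditions confine $Wf_1$ to a ball of radius $2/|\beta'|$ and, given $Wf_1$, confine $Wf_2$ to a ball of radius $2\rho_i/\delta_i$. Since $\Pi(B(0,t))=t^2/2$, for each $N$ we get
$$\int_{\|W\|\le N}I_i(W)\,dW\le C(\rho_i/\delta_i)^5\int\frac{|\beta'|^2}{(1+|\beta'|)^5}\,d\Pi(\beta')\le C\rho_i^{9/2}.$$
Thus $\sum_i\rho_i^{-4}I_i(W)<\infty$ for almost every $W$.

Fix such a $W\in\mathcal X$, and draw $\beta_i\sim\mu_{W,i}$ independently. The probability that the shorter of $\beta_i,\beta_{i+1}$ is at distance at least $\delta_i$ from the span of the longer is at most $C\rho_i^{-4}I_i(W)$. By the Borel–Cantelli lemma, for all large $i$ the shorter equals $t$ times the longer plus a vector of norm at most $\delta_i$, for some $|t|\le1$. Applying $W$ gives $|1-t|\le2\rho_i+\|W\|\delta_i$. Hence
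$$|\beta_{i+1}-\beta_i|\le C\delta_i(1+|\beta_i|+|\beta_{i+1}|).$$
Since $\sum\delta_i<\infty$, the sequence is bounded and converges almost surely. By Kolmogorov's zero–one law its limit is a constant $v$. So $\mu_{W,i}$ converges weakly to the point mass at $v$, which gives (12).

**Step 3: proof of (12) for $k=3$.** The pair count is too weak in this case. We use instead that an exact axis must depend differentiably on $W$, in an approximate sense. Two published results are needed.

- If $\Psi$ is smooth on $\mathbb R^3\setminus\{0\}$ and homogeneous of degree $-2$, then its convolution with a finite measure is approximately differentiable almost everywhere (Hajłasz, 1996; Alberti, Bianchini and Crippa, 2014).
- A function that is approximately differentiable almost everywhere agrees with a $C^1$ function outside a set of arbitrarily small measure (Federer, 1969, Theorem 3.1.16).

Fix $j$ and all columns of $W$ except the $j$th, which we call $z$. Write $W=W_z$, so that
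$$W_z\beta=w(\beta)+\beta_jz$$
for a fixed linear map $w$. Suppose that $\mathcal Z=\{z:W_z\in\mathcal X\}$ is nonempty. Finiteness of $F$ at one of its points gives
$$\int\{u_j^2+|w(u)|^2\}^{-1}d\nu(u)<\infty. \tag{13}$$

Let $\Psi(y)=|y|^{-2}I-2|y|^{-4}yy^T$, an even function. For $z\in\mathcal Z$, integrating over $t$ in (4) shows that the matrix of Lemma 1(III) is
$$M(z)=\int\Psi(W_zu)\,d\nu(u)=M_0+\int\Psi(z-x)\,d\zeta(x).$$
Here $M_0$ is the contribution of $\{u_j=0\}$, and $\zeta$ is the image of $1\{u_j\ne0\}u_j^{-2}d\nu(u)$ under $u\mapsto-w(u)/u_j$. By (13), $\int(1+|x|^2)^{-1}d\zeta<\infty$. On any ball, therefore, $M(z)$ is a smooth function plus the convolution of $\Psi$ with a finite measure.

By Lemma 1(III), $c(W_z)$ is a unit eigenvector for a simple eigenvalue of $M(z)$. Locally and up to sign, such an eigenvector is a smooth function of the matrix. The two quoted results now show that, apart from a null set, $\mathcal Z$ is a countable union of compact sets $E$ on each of which $c(W_z)=\psi(z)$, for a map $\psi$ that is $C^1$ near $E$.

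Fix such a set $E$ and $\delta>0$. For $\beta\in\mathbb R^d$ and $\rho\le1$, let $E(\beta,\rho)$ be the set of $z\in E$ such that
$$|w(\beta)+\beta_jz-\psi(z)|\le\rho$$
and $\beta_j$ is at distance at least $\delta$ from every complex eigenvalue of the Jacobian $\psi'(z)$.

For these $z$ we have $|\det(\beta_jI-\psi'(z))|\ge\delta^3$. Since $\psi'$ is bounded on $E$, the least singular value of $\beta_jI-\psi'(z)$ is at least $2\epsilon(1+|\beta_j|)$, for some $\epsilon>0$ that does not depend on $\beta$, $z$ or $\rho$. Split $E$ into finitely many pieces within which
$$|\psi(z')-\psi(z)-\psi'(z)(z'-z)|\le\epsilon|z'-z| .$$
Two points of $E(\beta,\rho)$ in the same piece then satisfy $\epsilon(1+|\beta_j|)|z'-z|\le2\rho$. Also, $E(\beta,\rho)$ is empty unless $|w(\beta)|\le C(1+|\beta_j|)$. Its volume is therefore at most
$$C\rho^3(1+|\beta_j|+|w(\beta)|)^{-3}.$$
By (4) and (13), the $\Pi$-integral of this bound is $O(\rho^3)$. Consequently,
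$$\int_E\sum_i\rho_i^{-2}\,\Pi\{\beta:z\in E(\beta,\rho_i)\}\,dz\le C\sum_i\rho_i<\infty .$$

Let $\delta$ run through a sequence tending to zero. It follows that, for almost every $z\in E$, the matrix $W=W_z$ has the following property: there is a set $\Lambda_j$ of at most three real numbers such that
$$\limsup_{i\to\infty}\int\min\{1,\operatorname{dist}(\beta_j,\Lambda_j)\}\,d\mu_{W,i}(\beta)=0. \tag{14}$$
Indeed, take the real parts of the eigenvalues of $\psi'(z)$.

The left side of (14) is Borel in $W$ and Lipschitz in the three numbers, so the property is measurable in $W$. By Fubini's theorem it holds for almost every $W\in\mathcal X$ and all $j$. The measures $\mu_{W,i}$ then concentrate near the finite set $\Lambda_1\times\dots\times\Lambda_d$. A subsequence converges weakly to a probability measure on that set, and any atom of the limit satisfies (12).

**Step 4: the line $\mathbb Rv(W)$ is constant on a set of positive measure.** Both $\mathcal X$ and Lebesgue measure are invariant under $W\mapsto OW$ for orthogonal $O$. A vector $f$ is regular for $m_{OW}$ exactly when $O^Tf$ is regular for $m_W$. Averaging over $O$ and using Lemma 1(II), we see that all coordinate vectors $e_1,\dots,e_k$ are regular for almost every $W\in\mathcal X$. Let $\mathcal X_0\subseteq\mathcal X$ be a Borel set of full measure on which this holds and (12) has a solution. Choose one solution $v(W)$ for each $W\in\mathcal X_0$. The choice need not be measurable.

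Suppose that $W,W'\in\mathcal X_0$ differ only in row $l$, and put $v=v(W)$. With $A_i$ defined from $W$, the matrix $W'$ maps $A_i\cap B(v,\delta)$ into
$$\{W'v+se_l+w:|s|\le\|W'\|\delta,\ |w|\le\rho_i\}.$$
Comparing (12) with (10) for $m_{W'}$, we conclude that
$$W'v(W)\in\mathbb R\,c(W'). \tag{15}$$

Let $\mathcal X_1$ consist of those $W\in\mathcal X_0$ for which, for each $l$, a set of positive measure of replacements of row $l$ keeps $W$ in $\mathcal X_0$. By Fubini's theorem, $\mathcal X_1$ is Borel and has full measure in $\mathcal X$.

Let $W,W'\in\mathcal X_1$ differ only in row $l$, and write $v=v(W)$ and $v'=v(W')$. For every $W''\in\mathcal X_0$ that shares their other rows, (15) shows that $W''v$ and $W''v'$ lie on one line through the origin. Outside coordinate $l$, they agree with $c(W)$ and $c(W')$ respectively. These parts are nonzero, because $e_l$ is regular. Hence $W''v'=tW''v$ for a number $t\ne0$ that does not depend on $W''$. So $v'-tv$ is orthogonal to a set of rows of positive measure, and $v'=tv$.

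Now choose a cube with sides parallel to the axes in which $\mathcal X_1$ has relative measure greater than $k/(k+1)$. Draw $W$ and $W'$ independently and uniformly from it, and pass from $W$ to $W'$ by changing one row at a time. Each of the $k+1$ matrices in this chain is uniform on the cube. With positive probability they all lie in $\mathcal X_1$, and then $\mathbb Rv(W)=\mathbb Rv(W')$. Fixing a suitable starting matrix, we obtain a vector $v\ne0$ and a bounded Borel set $\mathcal X_2\subseteq\mathcal X$ of positive measure such that $Wv\in\mathbb Rc(W)$ for all $W\in\mathcal X_2$.

**Step 5: the same vector works on all of $\mathcal X$.** For $W\in\mathcal X_2$, the ratio $m_W(B(Wv,\rho))/\rho^2$ is bounded away from zero as $\rho$ varies. By Fatou's lemma, for all small $\rho$,
$$\rho^2\le C\int_{\mathcal X_2}m_W(B(Wv,\rho))\,dW\le C\int\min\Big\{1,\frac{\rho^k}{|\beta-v|^k}\Big\}\,d\Pi(\beta)=Ck\rho^k\int_\rho^\infty\frac{\Pi(B(v,s))}{s^{k+1}}\,ds .$$
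We have $k>2$ and $\Pi(B(v,s))\le(|v|+s)^2/2$. If $\Pi(B(v,s))$ were $o(s^2)$ as $s\to0$, the right side would be $o(\rho^2)$. Hence
$$\limsup_{s\to0}s^{-2}\Pi(B(v,s))>0 .$$
For every $W\in\mathcal X$ we have $m_W(B(Wv,\|W\|s))\ge\Pi(B(v,s))$, so Lemma 1(II) forces $Wv\in\mathbb Rc(W)$. Since $Wv\ne0$ for almost every $W$, the proposition holds with $V=\mathbb Rv$. □

### B.4. Proof of Corollary 1

Condition (D$_3$) holds. For each inadmissibility claim it therefore suffices to fix a plane $V$, with basis $v_1,v_2$, and show that $b\notin XV$ almost surely. Let $\Phi(X)$ be the Gram determinant of $Xv_1,Xv_2,b$. It vanishes whenever $b\in XV$.

**Part (I).** Here $b=XD^{-1}\tilde a/\sigma$. If $\tilde a$ has at most two nonzero entries, Theorem 1(II) applies with $v=D^{-1}\tilde a/\sigma$.

Otherwise, choose positive numbers $d_j$ such that $v_3=(\tilde a_j/d_j)_j\notin V$. Some three rows of $B=(v_1,v_2,v_3)$ are independent. Take a $3\times p$ matrix $X_0$ with column norms $d_j$ whose corresponding three columns are independent. By the Cauchy–Binet formula, $\det\{X_0\operatorname{diag}(t)B\}$ is a nonzero multilinear polynomial in $t$, so it is nonzero for some $t\in\{-1,1\}^p$. Padding $X_0\operatorname{diag}(t)$ with zero rows gives an $X$ with $\Phi(X)\ne0$. The function $\Phi$ is real analytic on the connected set of matrices with nonzero columns, so its zero set is null.

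**Part (II).** On matrices of full rank, $\Phi$ is a rational function, so one nonzero value again suffices. Take a subspace $S_0$ of dimension $\min(n,p)$ containing $V$ and $a_0$, and pick $v_3\in S_0\setminus V$ with $v_3^Ta_0>0$. Some positive definite operator on $S_0$ maps $v_3$ to $a_0$. Choose $X$ with row space $S_0$ such that $X^TX$ is this operator. Then $b=Xv_3$ and $\Phi(X)\ne0$.

**Part (III).** If $\gamma_j=X^TXv$ with $v\in V$, then $v$ is nonzero and orthogonal to all the other $\gamma_l$. For standard normal $X$, any two of these span a uniformly distributed plane, whose orthogonal complement almost surely meets $V$ only at zero. Absolute continuity transfers this to every $X$ with a density. □

### B.5. Proof of Proposition 2

By scaling and rotation, take $a_0=e_1$. Rotate the observations, using only the first column of $X$, so that
$$X=\begin{pmatrix}t&\xi^T\\0&Z\end{pmatrix}.$$
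Here $t$, $\xi$ and $Z$ are independent, $t^2\sim\chi^2_n$, and $\xi$ and $Z$ have independent standard normal entries. Write $b=(b_1,b')$, $Y=(Y_1,y)$ and $\varepsilon=(\varepsilon_1,\varepsilon')$, and put $B=ZZ^T$. Then $A=\operatorname{diag}(0,B)$.

The vector $b$ minimizes $|X^Tb-e_1|^2$. Hence
$$b'=-b_1B^{-1}Z\xi,\qquad b_1=\frac{t}{t^2+|\xi_\perp|^2},$$
where $\xi_\perp$ is the projection of $\xi$ on the null space of $Z$. Thus $b_1$ is independent of $(Z,Z\xi)$, and $E(b'b'^T\mid Z,\varepsilon)=E(b_1^2)B^{-1}$. Since $E\operatorname{tr}B^{-1}=(n-1)/(p-n-1)$,
$$R(\hat\theta,\beta)=\sigma^2E(b_1^2)\,\frac{p-2}{p-n-1}.$$

Next, $\tilde\theta-\hat\theta=b'^Tg$ with $g=-(n-3)\sigma^2By/(y^TBy)$. The divergence of $y/(y^TBy)$ in $\mathbb R^{n-1}$ is $(n-3)/(y^TBy)$. Stein's identity therefore gives
$$R(\tilde\theta,\beta)-R(\hat\theta,\beta)=E(b_1^2)\,E\big(2\varepsilon'^TB^{-1}g+g^TB^{-1}g\big)=-(n-3)^2\sigma^4E(b_1^2)\,E\frac1{y^TBy}.$$
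Dividing yields the first formula. If $\beta$ is a multiple of $e_1$, then $y=\varepsilon'$, and $y^TBy/\sigma^2$ is a product of independent $\chi^2_{n-1}$ and $\chi^2_{p-1}$ variables. Its reciprocal has mean $1/\{(n-3)(p-3)\}$, which gives the second formula. □
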